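# From Memorization to Equality: How Gradient Descent Learns Sameness from a Dimension-Free Number of Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network trained to tell "same" from "different" may learn to compare its inputs, or it may memorize the training symbols. Tong and Pehlevan (2025) predicted, from experiments and a heuristic model, that a two-layer ReLU network in the feature-learning regime learns to compare from a number of symbols that does not depend on their dimension $d$. Their rigorous generalization bound concerns the lazy regime and requires order $d^2$ symbols. We prove the dimension-free prediction for gradient descent on the logistic loss, with both layers trained, a small first-layer initialization, and a small perturbation in the early steps. With $L$ Gaussian training symbols, the error on unseen symbols is $e^{-\Theta(L)}$ for every $d\ge\mathrm{poly}(L)$ and every width $m\ge \mathrm{poly}(L)$. Hence $O(\log(1/\varepsilon))$ symbols suffice for error $\varepsilon$, even though they span a vanishing fraction of the input space. We also identify the learned classifier. It thresholds the cosine of its two inputs, at a level that starts at $1/7$ and tends to $23/31$ as training continues.

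## 1 Introduction

Deciding whether two objects are equal is a basic test of abstraction, since the rule does not depend on the objects. Whether generic neural networks can learn such rules and apply them to new objects has been debated since Marcus and coauthors argued that they cannot [MVBV99, Mar01, AZ19]. With one-hot inputs, symmetry arguments prove that gradient-trained multilayer perceptrons fail on unseen symbols [BLT22, BSA+24]. With random dense inputs, experiments show that they succeed [GCFP23].

**Motivation.** Tong and Pehlevan [TP25] found that this success depends on the training regime. Lazy networks [COB19] need more training symbols as the dimension grows. Feature-learning networks need only a handful, in every dimension tested. This is surprising: when $L\ll d$, a new symbol is almost orthogonal to all $L$ training symbols, as in the one-hot case where failure is a theorem. The explanation in [TP25] is heuristic, which leaves the following question.

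> *Can gradient descent on a ReLU network learn equality from a number of symbols independent of their dimension, and how fast does the error fall as symbols are added?*

### 1.1 Our Contributions

**Same–different Classification.** The network is trained on all pairs from $L$ random symbols and tested on pairs of fresh symbols. Two kinds of network fit the training set.

- **Memorization.** Each symbol has its own neuron, which detects that this symbol is repeated. Such a network can be no better than chance on fresh symbols (Example 1).
- **Comparison.** The network weighs $|x+x'|$ against $|x-x'|$, a rule that applies to all inputs.

**Main Findings.** We follow a finite-width network from initialization to any prescribed constant level of training loss, and show that it learns the comparison.

1. Its test error lies between $e^{-6L}$ and $e^{-cL}$, uniformly over all large dimensions (Theorem 3). To our knowledge, this is the first proof of dimension-free generalization for a gradient-trained ReLU network on this task.
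2. On any fixed pair of inputs, its output is approximately proportional to $M(t)|x+x'|-N(t)|x-x'|$, where $(M,N)$ solves an explicit planar ODE (Theorem 4).
3. Consequently, $O(\log V)$ training symbols suffice to classify all pairs from a fixed, well-separated vocabulary of $V$ unseen symbols (Corollary 5).

### 1.2 Related Works

The closest work is [TP25], whose noiseless task we use. It proposed that positive neurons become *parallel* in their two input slots, that negative neurons become *antiparallel*, and that the latter dominate. It proves this geometry for maximizers of the average margin, with quadratic activations, fixed readouts and $L\to\infty$. For lazy ReLU networks it proves an error bound of the form $O(\exp(-L/d^2))$. For feature-learning ReLU networks it models the neurons heuristically as independent Markov processes, and obtains a dimension-free error estimate that decays like $e^{-\Theta(L^2)}$. For our training procedure, we confirm the geometry and the independence of $d$, and show that the exponent is linear in $L$. Guarantees on unseen symbols are also known for transformers in a kernel regime [BSA+24, GB26], where attention supplies inner products between tokens.

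Early alignment of ReLU neurons from small initialization was described in [MBG18]. It has been analyzed in full for orthogonal inputs [BPF22] and for inputs whose correlations agree with their labels [MMV24]. Neither condition holds here, and our data are not linearly separable. We also use the comparison of a finite network with symmetry-reduced dynamics [MMN18], and the use of noise to leave degenerate configurations [GHJY15]. The last step of our proof is a random projection argument in the spirit of [JL84].

## 2 Problem Setting

**Notations.** We write $[L]=\{1,\dots,L\}$, $|x|$ for the Euclidean norm and $|x|_\infty$ for the maximum norm. We set $\sigma(z)=\max(z,0)$, with $\sigma'(0)=0$, and $\ell(z)=\log(1+e^{-z})$.

### 2.1 Data Generating Process

**Definition 1 (Data Distribution).** The training symbols $e_1,\dots,e_L$ are drawn independently from $\mathcal N(0,I_d/d)$. The training set contains all pairs $(e_i,e_j)$, labeled $+1$ if $i=j$ and $-1$ otherwise. The two classes have equal weight in the loss
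$$
\mathcal L(f)=\frac1L\sum_i\ell\big(f(e_i,e_i)\big)+\frac1{L(L-1)}\sum_{i\ne j}\ell\big(-f(e_i,e_j)\big).
$$

**Generalization to Unseen Symbols.** For fresh independent $x,x'\sim\mathcal N(0,I_d/d)$, the test error is
$$
\mathrm{Err}(f)=\tfrac12\,\mathbb P\big(f(x,x)\le0\big)+\tfrac12\,\mathbb P\big(f(x,x')\ge0\big).
$$
Fitting the training set gives no control of this quantity.

**Example 1.** Suppose $L\le d$, and let $\sum_i p_ie_i$ be the projection of $x+x'$ onto the span of the symbols. The ReLU network
$$
f(x,x')=\sum_i\sigma\Big(2p_i-\sum_jp_j\Big)-\tfrac12\,\sigma\Big(\sum_jp_j\Big)
$$
outputs the exact label on every training pair. It is a positively homogeneous function of $x+x'$, which has the same law in both test classes up to scale. Hence $\mathrm{Err}(f)\ge1/2$.

### 2.2 Gradient-based Training of Two-layer Network

**Architecture.** We use the bias-free network
$$
f(x,x')=\frac1m\sum_{k=1}^m a_k\,\sigma(w_k\cdot x+w_k'\cdot x'),\qquad W_k=(w_k,w_k')\in\mathbb R^{2d}.
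$$
The two input slots share no weights.

**Gradient-based Learning Algorithm.** Let $f_n$ be the network after $n$ steps of Algorithm 1, and let $t=\eta n$.

> **Algorithm 1: Perturbed gradient descent**
>
> **Input:** step size $\eta$, readout rate $\kappa$, noise level $\tau$, noise duration $K$.
>
> **Initialize:** $a_k=1$ for $k\le m/2$ and $a_k=-1$ otherwise. Draw $W_k\sim\mathcal N(0,\eta^2I_{2d})$ independently.
>
> **For** $n=0,1,\dots$, update all neurons simultaneously, with independent $Z_{k,n}\sim\mathcal N(0,I_{2d})$:
> $$W_k\leftarrow W_k-\eta mL\,\nabla_{W_k}\mathcal L+\mathbb 1\{n<K\}\,\eta\tau Z_{k,n},\qquad a_k\leftarrow a_k-\kappa\eta m\,\partial_{a_k}\mathcal L .$$

**Assumption 1.** The width $m\ge L^{10}$ is even, $d\ge L^{200}$, $\eta\le L^{-200}$, $\tau=L^{-10}$, $K=L^{32}$, and $0\le\kappa\le1/16$.

**Remark 1.**

- We have not optimized the exponents. There is no upper bound on $d$ or $m$, and the width need not grow with $d$.
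- By homogeneity, $\kappa=1/16$ is equivalent to using one step size for both layers, with readouts initialized at $\pm2L^{1/4}$. The case $\kappa=0$ freezes the readouts.
- The noise stops after a number of steps that does not depend on $d$. The proof uses it only to break ties between symbols independently in each neuron.

## 3 Main Result: Dimension-free Generalization

### 3.1 Test Error and Learned Function

The trained network is described by two amplitudes. Let $h(z)=\frac12\sqrt{1+8\kappa z^2}$, and let $(M,N)$ solve
$$
\dot M=\Big(P-\frac Q2\Big)h(M),\qquad \dot N=\frac{Q}{\sqrt3}\,h(N),\qquad M(0)=N(0)=0, \tag{1}
$$
where
$$
P=\frac1{1+e^{f_{\rm s}}},\qquad Q=\frac1{1+e^{-f_{\rm d}}},\qquad f_{\rm s}=\frac M2,\qquad f_{\rm d}=\frac M4-\frac N{\sqrt{12}} .
$$
Here $f_{\rm s}$ and $f_{\rm d}$ are the limiting outputs on "same" and "different" training pairs.

**Proposition 2.** For all $t>0$,
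$$
\frac1{20}\le\frac{M}{N}\le\frac{\sqrt3}2\qquad\text{and}\qquad 0.6\le \frac PQ\le1.4 .
$$
The ratio $M/N$ tends to $\sqrt3/2$ as $t\to0$. As $t\to\infty$, we have $N\to\infty$ and $M/N\to2/(3\sqrt3)$.

**Theorem 3 (Test Error).** There is an absolute constant $c>0$ with the following property. Let $T\ge1$ and $L\ge L_0(T)$, and suppose Assumption 1 holds. With probability at least $1-e^{-L}$ over the symbols and the algorithm, every iterate with $dL^7\le n\le T/\eta$ classifies all training pairs correctly and satisfies
$$
e^{-6L}\le\mathrm{Err}(f_n)\le e^{-cL}.
$$

For example, take $T=1$ and $\eta=1/(dL^7)$. Then error $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ symbols, $\mathrm{polylog}(1/\varepsilon)$ neurons and $d\cdot\mathrm{polylog}(1/\varepsilon)$ steps, in every dimension $d\ge\mathrm{polylog}(1/\varepsilon)$.

The next theorem makes no distributional assumption on the test inputs.

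**Theorem 4 (Learned Function).** Let $T\ge1$, $\varepsilon\in(0,1)$ and $L\ge L_0(T,\varepsilon)$, and suppose Assumption 1 holds. Fix $x,x'\in\mathbb R^d$ of norm at most one. With probability at least $1-5e^{-\varepsilon^2L/400}$, for all $dL^7\le n\le T/\eta$,
$$
\Big|\sqrt{8\pi d/L}\;f_n(x,x')-\big(M(t)\,|x+x'|-N(t)\,|x-x'|\big)\Big|\le\varepsilon N(t).
$$

**Corollary 5.** Fix $V$ unit vectors with pairwise inner products at most $1/10$. In the setting of Theorem 4 with $\varepsilon=1/20$, all these iterates classify all $V^2$ pairs correctly with probability at least $1-5V^2e^{-L/160000}$.

**Remark 2.**

- The proof gives $\mathcal L(f_n)=\ell(f_{\rm s}(t))+\ell(-f_{\rm d}(t))+O_T(L^{-1/4})$. The first two terms vanish as $t\to\infty$, so the theorems cover training to any fixed positive loss.
- Outputs on unseen symbols are smaller than training outputs by a factor of order $\sqrt{L/d}$. The network's decisions generalize, but its confidence does not.

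### 3.2 Mechanism of Generalization

This subsection is informal. The proofs are in the appendix.

**Each neuron learns a code of all the symbols.** A positive neuron keeps the set of symbols whose repetition activated it at initialization. Its weights become parallel, with $w\cdot e_i\approx w'\cdot e_i\propto\pm1$ according to membership in that set. A negative neuron becomes antiparallel, and the numbers $(w-w')\cdot e_i$ repel each other until they are evenly spaced. It therefore ranks the symbols. In both cases we obtain a code $\phi\in\mathbb R^L$ with $|\phi|^2=L$. These codes are essentially independent across neurons.

**The codes are stable.** The ReLU gradient is discontinuous, so a smoothness argument does not apply. However, once a neuron has chosen its code, the only activations that can still switch push it back toward that code. This lets us track the network with (1).

**Symbol diversity controls the error.** The learned weights see a new input through its projection onto the span of the symbols. This projection is essentially $d^{-1/2}$ times a Gaussian vector in $\mathbb R^L$. The factor $d^{-1/2}$ does not affect the sign of a homogeneous network, which is why $d$ disappears.

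Let $\Sigma$ be the second moment matrix of the codes of one sign. The squared mean response of those neurons is proportional to the sum of the eigenvalues of $\Sigma$, whereas the variance is bounded by the largest eigenvalue. Large deviations therefore have probability at most
$$
\exp\Big(-\Omega\Big(\frac{\operatorname{tr}\Sigma}{\lambda_{\max}(\Sigma)}\Big)\Big).
$$
Training spreads the codes evenly over the $L$ symbols, so this ratio is of order $L$.

### 3.3 Tradeoff between Training Time and Noise Tolerance

For unit vectors, $M|x+x'|-N|x-x'|$ is positive exactly when
$$
x\cdot x'>\beta(t):=\frac{N(t)^2-M(t)^2}{N(t)^2+M(t)^2}.
$$
By Proposition 2, $\beta(t)\to1/7$ as $t\to0$ and $\beta(t)\to23/31$ as $t\to\infty$, for every admissible $\kappa$.

**Example 2.** Test the network on two copies of a fresh symbol, each corrupted by independent $\mathcal N(0,\varsigma^2I_d/d)$ noise. Their norms are asymptotically equal, and their cosine concentrates at $1/(1+\varsigma^2)$. Fix $t>0$ and let $L\to\infty$. By Theorem 4 and homogeneity, with probability tending to one the copies are declared equal if $\varsigma^2<1/\beta(t)-1$, and different if the inequality is reversed. The tolerated variance tends to $6$ for short training and to $8/23$ for long training.

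## 4 Conclusion

We proved that a gradient-trained two-layer ReLU network learns equality with error $e^{-\Theta(L)}$ from $L$ symbols, in all sufficiently large dimensions, and we determined the rule it learns.

Our result is asymptotic in $L$ and does not give numerical predictions for the very small alphabets in [TP25]. Our algorithm also differs from the one in those experiments, through its initialization, its use of full-batch gradients and its early perturbation. Removing the perturbation, letting $t\to\infty$ at fixed $L$, and allowing biases or noisy training symbols remain open.

## A Preliminaries

Fix $T\ge1$ and consider only steps with $t=\eta n\le T$. The constant $C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $T$. We take $L$ large in terms of $T$, and set
$$
\delta=L^{-2},\qquad K_0=L^{30}=\delta K .
$$
Proposition 2 is proved in Appendix E, independently of the rest.

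Besides Hoeffding's inequality, we use two standard facts.

**(F1)** [BLM13] If $g\sim\mathcal N(0,I_p)$ and $F$ is $\Lambda$-Lipschitz, then $\mathbb P(|F(g)-\mathbb EF(g)|>s)\le2e^{-s^2/(2\Lambda^2)}$. In particular, $\mathbb P(|g|>2\sqrt p)\le2e^{-p/2}$.

**(F2)** [DS01] For $L\le d$, the singular values of an $L\times d$ standard Gaussian matrix lie within $\sqrt L+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$.

### A.1 Dynamics of the Preactivations

Let $E\in\mathbb R^{L\times d}$ have rows $e_i$, let $G=EE^\top$, and write $E=G^{1/2}U$. By rotation invariance, $U$ is a uniformly random matrix with orthonormal rows, independent of $G$. A matrix acts on a pair of vectors by acting on each.

We often omit the neuron index. Let $\chi=a(0)\in\{\pm1\}$, and call the neuron positive or negative accordingly. Its preactivations and activations are
$$
z=(u,v)=(Ew,Ew')\in\mathbb R^{2L},\qquad z_{ij}=u_i+v_j,\qquad\theta(z)_{ij}=\mathbb 1\{z_{ij}>0\}.
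$$
On $\mathbb R^{2L}$ we use $\langle z,z'\rangle=z\cdot z'/L$ and its norm $\|z\|$. For an $L\times L$ array $X$, let $\mathrm{av}_=X$ and $\mathrm{av}_{\ne}X$ be its diagonal and off-diagonal averages, and set $\|X\|_{\rm p}^2=\mathrm{av}_=X_{ii}^2+\mathrm{av}_{\ne}X_{ij}^2$. Then
$$
|z_{ij}|\le\sqrt{2L}\,\|z\|,\qquad\|(z_{ij})\|_{\rm p}\le2\|z\| .
$$

The residuals are $R_{ii}=(1+e^{f(e_i,e_i)})^{-1}$ and $R_{ij}=(1+e^{-f(e_i,e_j)})^{-1}$ for $i\ne j$. For arrays $R,\theta$ with entries in $[0,1]$, define $g_R(\theta)=(g^u,g^v)$ by
$$
g^u_i=R_{ii}\theta_{ii}-\frac1{L-1}\sum_{j\ne i}R_{ij}\theta_{ij},\qquad
g^v_i=R_{ii}\theta_{ii}-\frac1{L-1}\sum_{j\ne i}R_{ji}\theta_{ji}.
$$
Its coordinates lie in $[-1,1]$. Moreover,
$$
\langle g_R(\theta),z\rangle=\mathrm{av}_=(R_{ii}\theta_{ii}z_{ii})-\mathrm{av}_{\ne}(R_{ij}\theta_{ij}z_{ij}),\qquad
\|g_R(\theta)-g_{R'}(\theta)\|\le2\|R-R'\|_{\rm p}. \tag{2}
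$$
Let
$$
\Phi_R(z)=\langle g_R(\theta(z)),z\rangle=\mathrm{av}_=R_{ii}\sigma(z_{ii})-\mathrm{av}_{\ne}R_{ij}\sigma(z_{ij}).
$$
This function is $4$-Lipschitz in $z$.

Set $\zeta_0=UW(0)/\eta$. Set $\zeta_{n+1}=\tau UZ_n$ for $n<K$, and $\zeta_{n+1}=0$ afterwards. Then $\zeta_0\sim\mathcal N(0,I_{2L})$ and $\zeta_1,\dots,\zeta_K\sim\mathcal N(0,\tau^2I_{2L})$. These vectors are independent across steps and neurons, and independent of $(G,U)$. Algorithm 1 gives $z(0)=\eta G^{1/2}\zeta_0$ and
$$
z(n+1)=z+\eta a\,G\,g_R(\theta(z))+\eta G^{1/2}\zeta_{n+1},\qquad a(n+1)=a+\kappa\eta\,\Phi_R(z), \tag{3}
$$
with right-hand sides evaluated at step $n$. The component $W^\perp=(I-U^\top U)W$ receives no gradient.

### A.2 A Priori Bounds

Call a neuron *tame* if $|\zeta_0|_\infty\le L/4$ and $|\zeta_n|_\infty\le L^{-9}$ for all $n\ge1$. A given neuron is tame with probability at least $1-e^{-L}$. Write $g_{\mathbf 1}$ for $g_R$ with all $R_{ij}=1$.

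**Lemma 6.** With probability at least $1-e^{-2L}$, the following hold.

1. $\|G^\alpha-I\|_{\rm op}\le L^{-90}$ for $\alpha\in\{1,\pm\frac12\}$.
2. For every set $\mathcal B$ of neurons, $\frac1m\sum_{k\in\mathcal B}|a_k|\|z_k\|\le C(t|\mathcal B|/m+\tau\eta K)$.
3. For $n\ge K$, $\frac1m\sum_k|a_k||W_k^\perp|\le C\eta L^6\sqrt d$.
4. A tame neuron has $|a|+\|z\|\le C$, and one step changes $a$ and $z$ by at most $C\eta$.
5. For $n\le K$, all training outputs satisfy $|f_n(e_i,e_j)|\le L^{-160}$. For a tame neuron, $|z(0)/\eta-\zeta_0|_\infty\le L^{-88}$, and for $n<K$,
$$
\Big|\frac{z(n+1)-z(n)}\eta-\frac\chi2\,g_{\mathbf 1}\big(\theta(z(n))\big)-\zeta_{n+1}\Big|_\infty\le L^{-88}. \tag{4}
$$

**Proof.** Item 1 follows from (F2) with $s=L$.

Let $B_k=\sum_n\|\zeta_{k,n}\|$, so that $B_k^2\le2\|\zeta_{k,0}\|^2+2K\sum_{n\ge1}\|\zeta_{k,n}\|^2$. Apply (F1) to the Gaussian vectors obtained by concatenating over all neurons. Outside an event of probability $e^{-L^2}$,
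$$
\frac1m\sum_kB_k^2\le C\tau^2K^2,\qquad \frac1m\sum_k|W_k^\perp(K)|^2\le8d\eta^2(1+\tau^2K).
$$
By (3), one step changes $z$ by at most $2\eta|a|+2\eta\|\zeta_{n+1}\|$ in norm, and changes $a$ by at most $\eta\|z\|$. Grönwall's inequality gives
$$
|a_k|+\|z_k\|\le C(1+\eta B_k),\qquad\text{and hence}\qquad\|z_k\|\le C(t+\eta B_k).
$$
Thus $|a_k|\|z_k\|\le C(t+\eta B_k+\eta^2B_k^2)$. Items 2 and 3 follow by Cauchy–Schwarz. A tame neuron has $\eta B_k\le\eta K\le1$, which gives item 4.

For $n\le K$, item 2 gives $|f_n(e_i,e_j)|\le C\sqrt L\,\eta K\le L^{-160}$, so $|R_{ij}-\frac12|\le L^{-160}$. A tame neuron also has $|a-\chi|\le C\eta K\le L^{-160}$. Substituting these bounds and item 1 into (3) proves item 5. ∎

## B Early Phase Analysis

### B.1 Negative Neurons Rank the Symbols

For a negative neuron, (4) is close to the Markov chain
$$
\hat z(0)=\zeta_0,\qquad\hat z(n+1)=\hat z(n)-\tfrac12\,g_{\mathbf 1}\big(\theta(\hat z(n))\big)+\zeta_{n+1},\qquad n<K. \tag{5}
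$$
This chain depends only on the neuron's own $\zeta_n$. For a permutation $\pi$ of $[L]$, define the cone
$$
\mathcal C_\pi=\big\{z:\ \theta(z)_{ij}=\mathbb 1\{\pi(i)>\pi(j)\}\ \text{for all } i\ne j\big\}.
$$

**Lemma 7.** With probability at least $1-5L^{-4}$, there is a permutation $\pi$ such that $\hat z(n)\in\mathcal C_\pi$ for all $K_0\le n\le K$.

**Proof.** In this proof, write $\hat z=(u,v)$, $s_i=u_i+v_i$, $y_i=u_i-v_i$ and $\lambda=\frac1{2(L-1)}$. Then $\hat z_{ij}=\frac12(y_i-y_j+s_i+s_j)$. Apart from the noise, one step adds
$$
-\theta_{ii}+\lambda\sum_{j\ne i}(\theta_{ij}+\theta_{ji})\ \text{ to } s_i,\qquad\lambda\sum_{j\ne i}(\theta_{ij}-\theta_{ji})\ \text{ to } y_i. \tag{6}
$$

Outside an event of probability $e^{-\Omega(L)}$, the neuron is tame and there are indices $i_+,i_-$ that initially satisfy $|s_{i_\pm}|\le2$, $y_{i_+}>2$ and $y_{i_-}<-2$. Fix such a $\zeta_0$ and condition on tameness. The noise coordinates remain independent and symmetric, with variance at least $\tau^2/2$. The noise added to each $s_i$ or $y_i$ is at most $2L^{-9}$ in absolute value.

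Say that $i$ is *above* $j$ if $y_i-y_j>|s_i|+|s_j|$. In that case $\theta_{ij}=1$, $\theta_{ji}=0$, $u_i>u_j$ and $v_i<v_j$. We record two consequences of (6).

- **(a)** The drift of $s_i$ lies in $[-1,0]$ if $s_i>0$, and in $[0,1]$ otherwise. So the new value of $|s_i|$ is at most $\max(|s_i|,1)+2L^{-9}$. If $i$ is above or below some index, the drift has magnitude at least $\lambda$, and the new value is at most $\max(|s_i|,2)$.
- **(b)** If $i$ is above $j$, then $\theta_{il}\ge\theta_{jl}$ and $\theta_{li}\le\theta_{lj}$ for all $l\notin\{i,j\}$. Hence $y_i-y_j$ increases by at least $2\lambda-4L^{-9}\ge\lambda$.

*Step 1: the $s_i$ stay bounded.* By (a), (b) and induction, $|s_{i_\pm}|\le2$ and $y_{i_+}-y_{i_-}>4+\lambda n$ for all $n\le K$. For $n\le8L^2$, (a) gives $|s_l|\le L/2+16L^{-7}\le L$ for every $l$. For $n\ge8L^2$, every $y_l$ is more than $2L+2$ away from $y_{i_+}$ or from $y_{i_-}$. So, as long as $|s_l|\le L$, the index $l$ is above or below one of them, and (a) preserves the bound. Thus $|s_l|\le L$ for all $l$ and all $n\le K$.

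*Step 2: large gaps persist.* Sort the $y_i$ and cut the list at every gap larger than $2L$. This partitions $[L]$ into blocks. By Step 1, each member of a higher block is above each member of a lower block. By (b), every cut persists. Hence the partition can only become finer.

*Step 3: every block splits.* When a new partition is reached that has a block $J$ with $|J|\ge2$, fix one such block and set
$$
Y=\sum_{i\in J}(y_i-\bar y)^2,\qquad\bar y=\frac1{|J|}\sum_{i\in J}y_i .
$$
Indices outside $J$ contribute the same drift to all members of $J$. Therefore the drift changes $Y$ by a sum of squares plus
$$
\lambda\sum_{i,j\in J}(y_i-y_j)(\theta_{ij}-\theta_{ji}).
$$
Every term is nonnegative, since $\hat z_{ij}-\hat z_{ji}=y_i-y_j$. The noise then increases $Y$ by at least $(|J|-1)\tau^2\ge\tau^2$ in conditional expectation.

Up to and including the step at which the partition next changes, $\{y_i\}_{i\in J}$ has diameter at most $2L^2$. So $0\le Y\le4L^5$. By optional stopping, the expected time until that change, or until step $K$, is at most $4L^5/\tau^2=4L^{25}$.

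There are fewer than $L$ changes. Thus the first time $n_*$ at which all blocks are singletons satisfies $\mathbb E\min(n_*,K)\le4L^{26}$, and $\mathbb P(n_*>K_0)\le4L^{-4}$. From step $n_*$ on, the chain lies in $\mathcal C_\pi$, where $\pi(i)$ is the rank of $y_i$. ∎

### B.2 Good Neurons and Their Codes

A negative neuron is *good* if it is tame, satisfies the conclusion of Lemma 7, and has $|\hat z_{ij}(n)|\ge L^{-49}$ for all $i,j$ and $n\le K$. Its cone is $\mathcal C_\pi$. Its direction $D$ and code $\phi$ are
$$
D=(\rho,-\rho),\qquad\phi=\frac\rho\nu,\qquad\text{where}\quad\rho_i=\frac{\pi(i)-1}{L-1}-\frac12,\quad\nu^2=\frac{L+1}{12(L-1)} .
$$

For a positive neuron, let $S=\{i:(\zeta_0)_{ii}>0\}$. The neuron is *good* if it is tame, $\min_i|(\zeta_0)_{ii}|\ge L^{-4}$, and $\big||S|-L/2\big|\le L^{3/4}$. Its cone, code and direction are
$$
\mathcal C_S=\big\{z:\theta(z)_{ii}=\mathbb 1\{i\in S\}\text{ for all }i\big\},\qquad\phi_i=2\cdot\mathbb 1\{i\in S\}-1,\qquad D=(\phi,\phi).
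$$
In both cases $|\phi|^2=L$ and $|\phi|_\infty^2\le3$. All other neurons are *bad*.

Each neuron is bad with probability at most $L^{-3}$. For a positive neuron, this follows from Hoeffding's inequality and the density bound $1/\sqrt{4\pi}$ for $(\zeta_0)_{ii}$. For a negative neuron, each $\hat z_{ij}(n)$ has conditional density at most $1/(\tau\sqrt{4\pi})$ given the past. So the last condition fails with probability at most $(K+1)L^2L^{-49}/\tau\le2L^{-5}$, and Lemma 7 covers the rest.

Group the good neurons into at most $L$ *families*: one for the negative neurons, and one for each admissible value of $|S|$. For a family $\mathcal F$, let $\chi_{\mathcal F}$ be its sign and $p_{\mathcal F}=\mathbb E|\mathcal F|/m$. The weights $p_{\mathcal F}$ of each sign sum to $\frac12+O(L^{-3})$.

Goodness and the code depend only on the neuron's own $\zeta_n$, and their definitions commute with permutations of the symbols. Hence, given the family, $\pi$ or $S$ is uniformly distributed. It follows that
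$$
\mu^{\mathcal F}_{ij}:=\mathbb E\,\frac1m\sum_{k\in\mathcal F}\sigma\big((D_k)_{ij}\big)
$$
takes the following values.

| Family | $i=j$ | $i\ne j$ |
|---|---|---|
| positive, $\lvert S\rvert=q$ | $p_{\mathcal F}\dfrac{2q}L$ | $p_{\mathcal F}\dfrac{2q(q-1)}{L(L-1)}$ |
| negative | $0$ | $p_{\mathcal F}\dfrac{L+1}{6(L-1)}$ |

Let $\Sigma_\pm=\frac2m\sum\phi_k\phi_k^\top$, where the sum is over good neurons of sign $\pm$.

**Lemma 8.** With probability at least $1-e^{-2L}$, the following hold.

1. At most $2mL^{-3}$ neurons are bad.
2. $\big|\frac1m\sum_{k\in\mathcal F}\sigma((D_k)_{ij})-\mu^{\mathcal F}_{ij}\big|\le L^{-3}$ for all $\mathcal F,i,j$.
3. $\|\Sigma_\pm\|_{\rm op}\le2$.

**Proof.** The bad fraction, the averages in item 2 and the entries of $\Sigma_\pm$ are averages of at least $L^{10}/2$ independent bounded variables. By Hoeffding's inequality and a union bound, all are within $L^{-3}$ of their means with the stated probability. This proves items 1 and 2.

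The signs $\phi_i$ of an unconditioned positive neuron are independent and uniform, so $\mathbb E\Sigma_+\preceq I$. Uniformity of $\pi$ gives $\mathbb E\Sigma_-\preceq\frac L{L-1}(I-\mathbf 1\mathbf 1^\top/L)$. The entrywise errors add at most $L^{-2}$ to the operator norm. ∎

Let $\mathcal E$ be the intersection of the events in Lemmas 6 and 8. Then $\mathbb P(\mathcal E)\ge1-e^{-L}$.

## C Analysis of the Full Trajectory

### C.1 Stability of the Codes

Let $\bar R$ have diagonal entries $P$ and off-diagonal entries $Q$, where $P,Q\in(0,1)$. Define the growth rate
$$
\gamma=\frac qL\Big(P-Q\,\frac{q-1}{L-1}\Big)\ \text{ for the positive family with }|S|=q,\qquad\gamma=Q\ \text{ for the negative family}.
$$

**Lemma 9.** Suppose $0.59\le P/Q\le1.41$. Consider a good neuron, a point $z$ in its cone, and $b\ge0$. Then
$$
\chi\,g_{\bar R}(\theta(z))=\gamma D+\psi,\qquad\text{where}\quad\langle\psi,z-bD\rangle\le0\quad\text{and}\quad\|\psi\|\le3 .
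$$
Moreover, $\chi\Phi_{\bar R}(bD)=\gamma b\|D\|^2$.

**Proof.** We first construct subgradients $\bar\theta_{ij}\in\partial\sigma(bD_{ij})$ such that $\chi g_{\bar R}(\bar\theta)=\gamma D$.

For a positive neuron, set $\bar\theta_{ij}=1$ if $i,j\in S$, and $\bar\theta_{ij}=0$ if $i,j\notin S$. On the remaining pairs $D_{ij}=0$, and we set
$$
\bar\theta_{ij}=\vartheta:=\frac{(L-1)P/Q-(q-1)}L=\frac PQ-\frac12+O(L^{-1/4})\in[0,1].
$$
The coordinates of $g_{\bar R}(\bar\theta)$ equal $P-Q\frac{q-1+\vartheta(L-q)}{L-1}=\gamma$ on $S$, and $-Q\frac{\vartheta q}{L-1}=-\gamma$ off $S$.

For a negative neuron, set $\bar\theta_{ij}=\mathbb 1\{\pi(i)>\pi(j)\}$ for $i\ne j$. On the diagonal $D_{ii}=0$, and we set $\bar\theta_{ii}=Q/(2P)\in[0,1]$. Then $g^u_i=-Q\rho_i$ and $g^v_i=Q\rho_i$, as required.

Now put $\psi=\chi\big(g_{\bar R}(\theta(z))-g_{\bar R}(\bar\theta)\big)$, so $\|\psi\|\le2\sqrt2$. By convexity of $\sigma$,
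$$
X_{ij}:=\big(\theta(z)_{ij}-\bar\theta_{ij}\big)\big(z_{ij}-bD_{ij}\big)\ge0 .
$$
By (2), $\langle\psi,z-bD\rangle=\chi(P\,\mathrm{av}_=X-Q\,\mathrm{av}_{\ne}X)$. If $\chi=1$, the cone condition makes the diagonal of $X$ vanish. If $\chi=-1$, it makes the off-diagonal part vanish. In both cases the expression is nonpositive.

Finally, $\sigma(bD_{ij})=\bar\theta_{ij}\,bD_{ij}$, so $\Phi_{\bar R}(bD)=\langle g_{\bar R}(\bar\theta),bD\rangle$. ∎

### C.2 Reference Dynamics

Give each family a deterministic pair $(A,b)$, starting from $(1,0)$ and evolving by
$$
b(n+1)=b+\eta\gamma A,\qquad A(n+1)=A+\kappa\eta\gamma\|D\|^2b. \tag{7}
$$
Here $\|D\|^2=2$ for positive families and $\|D\|^2=2\nu^2$ for the negative family. The rate $\gamma$ is computed from the residuals $\bar R$ of the reference outputs
$$
\bar f_{ij}=\sum_{\mathcal F}\chi_{\mathcal F}A_{\mathcal F}b_{\mathcal F}\,\mu^{\mathcal F}_{ij}.
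$$
These outputs depend only on whether $i=j$, so $\bar R$ has two values, $P_n$ and $Q_n$.

**Lemma 10.** For every family, $\frac12\le A\le C$ and $t/C\le b\le Ct$. Also $0.59\le P_n/Q_n\le1.41$ and $N(t)\ge t/C$. Up to errors $O(L^{-1/4}t)$:

- $Ab=M(t)$ for positive families, and $\nu Ab=N(t)$ for the negative family;
- $\bar f_{ii}=f_{\rm s}(t)$, and $\bar f_{ij}=f_{\rm d}(t)$ for $i\ne j$.

**Proof.** Consider the system
$$
\dot b_+=\tfrac12\big(P-\tfrac Q2\big)A_+,\qquad\dot A_+=\kappa\big(P-\tfrac Q2\big)b_+,\qquad\dot b_-=QA_-,\qquad\dot A_-=\tfrac\kappa6Qb_-, \tag{8}
$$
with $A_\pm(0)=1$ and $b_\pm(0)=0$. Here $P,Q$ are defined as in (1), from $M=A_+b_+$ and $N=A_-b_-/\sqrt{12}$. The system conserves $A_+^2-2\kappa b_+^2=1$ and $A_-^2-\frac\kappa6b_-^2=1$. Therefore
$$
\tfrac12A_+^2+\kappa b_+^2=h(M),\qquad A_-^2+\tfrac\kappa6b_-^2=2h(N),
$$
so these $M,N$ solve (1).

Since residuals lie in $(0,1)$, the solutions of (7) and (8) are bounded by $C$ on $[0,T]$. In particular $Q\ge1/C$. Proposition 2 gives $P-Q/2\ge Q/10$. Hence $A_\pm\ge1$ and $t/C\le b_\pm\le Ct$.

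Assign the solution $(A_\pm,b_\pm)$ to every family of sign $\pm$. We have $q/L=\frac12+O(L^{-1/4})$ and $\nu^2=\frac1{12}+O(1/L)$. By the table in Appendix B.2, this assignment satisfies each step of (7) up to an error $O(\eta L^{-1/4}+\eta^2)$. Since $\sum p_{\mathcal F}\le1$, the increments in (7) are $C\eta$-Lipschitz on bounded sets, in the maximum norm over families. Grönwall's inequality gives
$$
|A-A_\pm(t)|+|b-b_\pm(t)|\le CL^{-1/4}t .
$$
All claims follow from this bound and Proposition 2. ∎

### C.3 The Network Follows the Reference

For a good neuron $k$, let $(A,b)$ be the pair of its family, and define
$$
\Delta_k(n)=\max\big\{\|z-bD\|,\ \eta L^2\big\}+|\chi a-A| .
$$

**Lemma 11.** On $\mathcal E$, for $K\le n\le T/\eta$, every good neuron has $\Delta_k(n)\le C\delta t$. Moreover, $\max_{i,j}|f_n(e_i,e_j)-\bar f_{ij}|\le Ct/L$.

**Proof.**

*Step 1: a one-step bound.* We claim that if $z(n)$ lies in the neuron's cone, then
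$$
\Delta_k(n+1)\le\Delta_k(n)+C\eta\big(\Delta_k(n)+\|R-\bar R\|_{\rm p}+\delta\big). \tag{9}
$$
Let $\omega=z-bD$. In the update of $z$ in (3), replace $a$ by $\chi A$, $G$ by $I$ and $R$ by $\bar R$, and drop the noise. By (2), Lemma 6 and tameness, the total cost is at most
$$
C\eta\big(|\chi a-A|+\|R-\bar R\|_{\rm p}+\delta\big).
$$
After these replacements, Lemma 9 and (7) show that the new value of $\omega$ is $\omega+\eta A\psi$, with $\langle\psi,\omega\rangle\le0$. Writing $\Omega=\max\{\|\omega\|,\eta L^2\}$, we get
$$
\|\omega+\eta A\psi\|\le\sqrt{\Omega^2+C\eta^2}\le\Omega+C\eta^2/\Omega\le\Omega+C\eta\delta .
$$
By Lemma 9 again, $\chi a-A$ changes by $\kappa\eta\chi\big(\Phi_R(z)-\Phi_{\bar R}(bD)\big)$. This is at most $C\eta(\|\omega\|+\|R-\bar R\|_{\rm p})$ in absolute value, which proves (9).

*Step 2: small error implies the cone condition.* Every pair $(i,j)$ constrained by the cone has $|D_{ij}|\ge1/(L-1)$, with the required sign. Suppose $n\ge1$ and $\Delta_k(n)\le C_1\delta t$, where $C_1$ depends only on $T$. Since $b\ge t/C$, for large $L$ we have
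$$
|\omega_{ij}|\le\sqrt{2L}\,C_1L^{-2}t<\frac b{L-1}.
$$
So $z(n)$ lies in the cone. The constants obtained from (9) below do not depend on $C_1$.

*Step 3: the first $K$ steps.* For $n\le K$, Lemmas 6 and 10 give $\|R-\bar R\|_{\rm p}\le\delta$.

Consider a good positive neuron. Its drift in (4) adds $\theta_{ii}-\frac1{2(L-1)}\sum_{j\ne i}(\theta_{ij}+\theta_{ji})$ to $z_{ii}/\eta$. This is nonnegative when $z_{ii}>0$ and nonpositive otherwise. The noise and the error in (4) contribute at most $3L^{-9}$ per step. Since $|(\zeta_0)_{ii}|\ge L^{-4}$, the neuron stays in its cone for $n\le L^4$.

We have $\Delta_k(0)=\eta L^2$. So (9) gives $\Delta_k(n)\le C(\eta L^2+\delta t)$, provided the cone condition held at all earlier steps. For $n\ge L^4$ this bound is at most $C\delta t$. Step 2 and induction extend it to $n=K$.

Now consider a good negative neuron. If $\theta(z(n'))=\theta(\hat z(n'))$ for all $n'<n$, then Lemma 6(5) and (5) give
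$$
|z(n)/\eta-\hat z(n)|_\infty\le(n+1)L^{-88}\le2L^{-56}.
$$
Since $|\hat z_{ij}(n)|\ge L^{-49}$, the activations also agree at step $n$. By induction they agree up to step $K$, so $z(n)\in\mathcal C_\pi$ for $K_0\le n\le K$. Lemma 6(4) and (7) give $\Delta_k(K_0)\le C\eta K_0=C\delta\eta K$. Iterating (9) from $K_0$ yields $\Delta_k(K)\le C\delta\eta K$.

*Step 4: the remaining steps.* Let $\Delta(n)$ be the maximum of $\Delta_k(n)$ over good neurons. For $n\ge K$, split the difference between the training outputs and $\bar f$ into three parts, measured in $\|\cdot\|_{\rm p}$.

- Bad neurons contribute at most $C(L^{-3}+\tau)t$, by Lemmas 6(2) and 8(1).
- Replacing $a\sigma(z_{ij})$ by $\chi Ab\,\sigma(D_{ij})$ for all good neurons costs at most $C\Delta(n)$.
- Replacing the family averages by $\mu^{\mathcal F}_{ij}$ costs at most $Ct\cdot L\cdot L^{-3}$, by Lemma 8(2).

The logistic function is $\frac14$-Lipschitz, so
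$$
\|R-\bar R\|_{\rm p}\le\big\|\big(f_n(e_i,e_j)-\bar f_{ij}\big)\big\|_{\rm p}\le C\big(\Delta(n)+\delta t\big). \tag{10}
$$
While all good neurons lie in their cones, (9) and (10) give $\Delta(n+1)\le(1+C\eta)\Delta(n)+C\eta\delta$. Hence
$$
\Delta(n)\le e^{CT}\big(\Delta(K)+C\delta t\big)\le C\delta t,
$$
and Step 2 closes the induction. The last claim follows from (10) and $\max_{i,j}|X_{ij}|\le L\|X\|_{\rm p}$. ∎

## D Generalization to Unseen Symbols

### D.1 The Output on New Inputs

For $g\in\mathbb R^L$, define
$$
F_\pm(g)=\frac2m\sum_{k\text{ good of sign }\pm}\sigma\big(\phi_k\cdot g/\sqrt L\big).
$$
These functions are nonnegative and positively homogeneous, and they depend only on the vectors $\zeta_{k,n}$. On the event of Lemma 8, Cauchy–Schwarz gives
$$
|F_\pm(g)-F_\pm(g')|\le\sqrt{(g-g')^\top\Sigma_\pm(g-g')/L}\le\sqrt{2/L}\;|g-g'| . \tag{11}
$$
Since $|\phi_k|^2=L$, an independent $g\sim\mathcal N(0,I_L)$ satisfies, by (F1),
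$$
\mathbb E_gF_\pm(g)=\frac{1+O(L^{-3})}{\sqrt{2\pi}},\qquad\mathbb P_g\big(|F_\pm(g)-\mathbb E_gF_\pm|>s\big)\le2e^{-s^2L/4}. \tag{12}
$$

**Lemma 12.** On $\mathcal E$, the following holds for all $dL^7\le n\le T/\eta$. Let $|x|,|x'|\le2$, and suppose that $\xi=\sqrt d\,Ux$ and $\xi'=\sqrt d\,Ux'$ have norm at most $3\sqrt L$. Then
$$
\Big|2\sqrt{d/L}\;f_n(x,x')-\big(M(t)F_+(\xi+\xi')-N(t)F_-(\xi-\xi')\big)\Big|\le CL^{-1/4}N(t).
$$

**Proof.** Note that $n\ge K$. By Lemma 6(3), removing the components $W_k^\perp$ changes $\sqrt{d/L}\,f_n(x,x')$ by at most $C\eta dL^{11/2}\le CL^{-3/2}t$. Since $Uw=G^{-1/2}u$ and $Uw'=G^{-1/2}v$, what remains is
$$
\frac1m\sum_ka_k\,\sigma\Big(\frac{u_k\cdot G^{-1/2}\xi+v_k\cdot G^{-1/2}\xi'}{\sqrt L}\Big).
$$
The argument of $\sigma$ is linear in $z_k$ and bounded by $C\sqrt L\,\|z_k\|$. We drop the bad neurons, replace $G$ by $I$, and replace $(a,z)$ by $(\chi A,bD)$ for the good neurons. By Lemmas 6, 8 and 11, each operation costs at most $CL^{-3/2}t$.

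A good positive neuron now contributes $\frac1mAb\,\sigma(\phi\cdot(\xi+\xi')/\sqrt L)$. A good negative neuron contributes $-\frac1m\nu Ab\,\sigma(\phi\cdot(\xi-\xi')/\sqrt L)$. By Lemma 10, replacing $Ab$ and $\nu Ab$ by $M(t)$ and $N(t)$ costs at most
$$
CL^{-1/4}t\,\big(F_+(\xi+\xi')+F_-(\xi-\xi')\big).
$$
By (11), the sum in parentheses is at most $12\sqrt2$. Finally, $t\le CN(t)$. ∎

### D.2 Proof of Theorem 3

Work on $\mathcal E$.

*Training pairs.* By Lemmas 10 and 11, each training output is within $CL^{-1/4}N(t)$ of $f_{\rm s}(t)$ or $f_{\rm d}(t)$, according to its class. This gives the loss formula in Remark 2. Proposition 2 gives $f_{\rm s}\ge N/40$ and $f_{\rm d}\le-\sqrt3N/24$. So all training pairs are classified correctly.

*Upper bound.* For Gaussian test symbols, $\xi$ and $\xi'$ are independent standard Gaussian vectors. The same is true of $g_\pm=(\xi\pm\xi')/\sqrt2$. By (F1) and (12), there is an absolute constant $c>0$ such that, outside a test event of probability $e^{-cL}$, the norm conditions of Lemma 12 hold and
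$$
F_+(\xi),\ F_+(g_+),\ F_-(g_-)\in[0.38,\,0.42].
$$
For the pair $(x,x)$, the main term in Lemma 12 is then $2MF_+(\xi)\ge0.038N$. For the pair $(x,x')$, it is
$$
\sqrt2\,\big(MF_+(g_+)-NF_-(g_-)\big)\le\sqrt2\,\big(0.42\cdot\tfrac{\sqrt3}2-0.38\big)N\le-0.02N .
$$
Both dominate the error $CL^{-1/4}N$. Hence $\mathrm{Err}(f_n)\le e^{-cL}$.

*Lower bound.* Consider the test event
$$
|g_-|_\infty\le\tfrac1{100},\qquad|g_+|\le2\sqrt L,\qquad F_+(g_+)\ge0.38,\qquad|x|,|x'|\le2 .
$$
A standard Gaussian lies in $[-0.01,0.01]$ with probability greater than $e^{-5}$. By independence of $g_+$ and $g_-$, the event has probability at least
$$
\tfrac12e^{-5L}-4e^{-d/2}\ge2e^{-6L}.
$$
On this event Lemma 12 applies, and (11) gives $F_-(g_-)\le\sqrt2/100$. The main term for $(x,x')$ is therefore at least
$$
\sqrt2\,\Big(\frac{0.38}{20}-\frac{\sqrt2}{100}\Big)N\ge0.006N .
$$
So the pair is misclassified, and $\mathrm{Err}(f_n)\ge e^{-6L}$. ∎

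### D.3 Proof of Theorem 4 and Corollary 5

Let $G'$ be a copy of $G$, independent of everything else, and put $\Gamma=\sqrt d\,G'^{1/2}U$. Then $\Gamma$ is a standard Gaussian matrix, independent of the vectors $\zeta_{k,n}$, and $\xi=G'^{-1/2}\Gamma x$. By (F1) and (F2), with probability $1-O(e^{-L/2})$ the event $\mathcal E$ holds together with
$$
|\xi|,|\xi'|\le3\sqrt L,\qquad|\xi-\Gamma x|,\ |\xi'-\Gamma x'|\le L^{-80}.
$$

Each vector $\Gamma(x\pm x')$ has the law of $|x\pm x'|\,g$ with $g$ standard Gaussian. Condition on the $\zeta_{k,n}$ and apply (12) with $s=\varepsilon/10$, followed by (11). Outside a further event of probability $4e^{-\varepsilon^2L/400}$,
$$
\Big|F_\pm(\xi\pm\xi')-\frac{|x\pm x'|}{\sqrt{2\pi}}\Big|\le\frac\varepsilon{10}\,|x\pm x'|+O(L^{-3}).
$$
Insert this into Lemma 12 and multiply by $\sqrt{2\pi}$. Since $M\le N$ and $|x+x'|+|x-x'|\le2\sqrt2$, the total error is at most $(0.71\varepsilon+CL^{-1/4})N\le\varepsilon N$. None of these events depends on $n$, so Theorem 4 follows.

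For Corollary 5, the main term in Theorem 4 is $2M\ge N/10$ on equal pairs. On unequal pairs it is at most
$$
\Big(\tfrac{\sqrt3}2\sqrt{2.2}-\sqrt{1.8}\Big)N<-0.057N .
$$
Both exceed $N/20$ in magnitude. A union bound over the $V^2$ pairs completes the proof. ∎

## E Proof of Proposition 2

The right-hand side of (1) is smooth and grows at most linearly, so the solution is global. Clearly $\dot N>0$. If $M=0$, then $P=1/2$ and $\dot M>0$. Thus $M,N>0$ for all $t>0$. Set
$$
r=\frac PQ=\frac{1+e^{f_{\rm s}}e^{\Xi}}{1+e^{f_{\rm s}}},\qquad\Xi=-f_{\rm d}-f_{\rm s}=\frac N{\sqrt{12}}-\frac{3M}4 . \tag{13}
$$

**Upper bound on $M/N$.** We have $\dot M(0)=1/8$ and $\dot N(0)=1/(4\sqrt3)$, so $M/N\to\sqrt3/2$ as $t\to0$. Whenever $t>0$ and $N/2\le M\le N$, we have $\Xi<0$ and hence $r<1$. At such times,
$$
\dot M<\tfrac Q2\,h(N)=\tfrac{\sqrt3}2\dot N .
$$
So $M-\frac{\sqrt3}2N$ is negative for small $t>0$, and would have negative derivative at any later zero. It is therefore negative for all $t>0$. In particular $f_{\rm d}\le0\le f_{\rm s}$, $P,Q\le1/2$, and $H:=h(N)/h(M)\ge1$.

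**Bounds on $r$.** We have $r(0)=1$, and
$$
\frac{d}{dt}\log r=-(1-Q)\dot f_{\rm d}-(1-P)\dot f_{\rm s}
=Q\,h(M)\left[(1-Q)\Big(\frac H6-\frac{r-\frac12}4\Big)-(1-P)\,\frac{r-\frac12}2\right].
$$
At $r=0.6$, the bracket is at least $\frac12(\frac16-\frac1{40})-\frac1{20}>0$. Hence $r\ge0.6$ at all times.

If $\Xi\ge0$, then (13) and $f_{\rm s}\ge0$ give $r\ge(1+e^\Xi)/2$. So $r\le1.4$ implies $\Xi\le\log1.8$, and therefore
$$
N\le2.6M+2.04. \tag{14}
$$
Since $8\kappa\le1/2$, Cauchy–Schwarz then gives
$$
8\kappa N^2\le\big(2.6^2+\tfrac12\cdot2.04^2\big)(1+8\kappa M^2),
$$
so $H\le3.2$. At $r=1.4$, the bound $P\le1/2$ gives $(1-P)/(1-Q)\ge7/9$. The bracket is then at most
$$
(1-Q)\Big(\frac{3.2}6-0.225-0.35\Big)<0 .
$$
Hence $r\le1.4$, and (14) holds at all times.

**Lower bound on $M/N$.** While $N\le4$, we have $h(N)\le3/2$. So $\dot N\le Q$ and $\dot M\ge Q/20$, which gives $M\ge N/20$. Once $N\ge4$, (14) gives $M\ge N/6$.

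**Long-time limit.** Since $-f_{\rm d}\le N$, we have $\dot N\ge\big(\sqrt{12}\,(1+e^N)\big)^{-1}$, so $N\to\infty$. Since $f_{\rm d}\le0\le f_{\rm s}$, we also have $e^\Xi/2\le r\le2e^\Xi$. Thus $\Xi$ stays bounded. Dividing the formula for $\Xi$ in (13) by $N$ gives $M/N\to2/(3\sqrt3)$. ∎
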